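\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example Model}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vm}{\mathcal{V}^{n,m}}
\newcommand{\Cone}{\mathcal{C}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal Sparsification of Laplacian Tensors\\ and Exact Partitioning on Every Hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual certificate for convex partitioning of a high-order model is a Laplacian tensor. We determine how many hyperedges a Laplacian tensor needs. For each fixed order $m\ge3$, every weighted $m$-uniform hypergraph on $n$ vertices has a reweighted subhypergraph with $O(n/\varepsilon^m)$ hyperedges whose Laplacian form is within a factor $1\pm\varepsilon$ of the original at every point of $\R^n$. The bound is optimal in both $n$ and $\varepsilon$ for $n\ge\varepsilon^{-m}$, and for even $m$ it extends to all diagonally dominant symmetric tensors. This is the tensor counterpart of the Batson--Spielman--Srivastava theorem. The proof exponentiates dual solutions into the Carath\'eodory symmetric tensor cone and rounds them to $O(n)$ bits. We also show that, on every hypergraph, the unit-diagonal relaxation over this cone exactly recovers noisy parities of bias $\eta$, once $n\eta^{-m}\operatorname{polylog}n$ hyperedges chosen in advance are set aside.
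\end{abstract}

\section{Introduction}

Graph partitioning is used throughout machine learning and network analysis, and much of its theory rests on the Laplacian matrix. A semidefinite relaxation recovers a planted partition when a signed Laplacian is positive semidefinite \cite{ABBS,Ban}. Moreover, few edges are needed to carry a Laplacian. Spielman and Teng \cite{ST} introduced spectral sparsifiers, and Batson, Spielman and Srivastava \cite{BSS} proved that $O(n/\varepsilon^2)$ reweighted edges reproduce any Laplacian quadratic form within a factor $1\pm\varepsilon$.

In many networks, however, entities interact in groups of size $m>2$. Ke and Honorio \cite{KH} proposed to partition such models by optimizing over the \emph{Carath\'eodory symmetric tensor cone}, which consists of the sums of $m$-th tensor powers. After a change of signs, their diagonal dual certificate is a multiple of
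\begin{equation}\label{eq:intro}
\sum_{e}w_e\Big(\frac1m\sum_{i\in e}x_i^m-\prod_{i\in e}x_i\Big),
\end{equation}
where $e$ runs over the observed $m$-sets. This is the form of the Laplacian tensor of Qi \cite{Qi}, a standard object of spectral hypergraph theory. The analysis in \cite{KH} observes all $m$-tuples and controls the noise through its Frobenius norm. It leaves open whether the cone needs so much data. How many hyperedges does it take to carry the form \eqref{eq:intro}, and on which hypergraphs does the certificate survive noise?

Earlier work treats related objects. Semidefinite programs for hypergraph block models usually pass to a pairwise similarity matrix \cite{KBG,GJ}. Hypergraph spectral sparsifiers \cite{SY,BST,KKTY,JLS,Lee,LZ} preserve the energy $\sum_ew_e\max_{i,j\in e}(x_i-x_j)^2$, which does not distinguish even from odd splits of a hyperedge. Code sparsifiers \cite{KPS,BG} preserve \eqref{eq:intro} on $\{\pm1\}^n$ only. For the form on all of $\R^n$, the best bound we can extract from the literature is $O(n^{m/2}/\varepsilon^2)$. Indeed, for even $m$ each summand is a sum of squares by a theorem of Hurwitz (see \cite{Rez}), and the Gram matrices can be sparsified by \cite{dCHS}. The same scale $n^{m/2}$ appears in the polynomial-time algorithm of \cite{GHKM} for noisy parities on arbitrary hypergraphs.

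In this paper we show that the right number of hyperedges is linear in $n$ at every order. The order enters through the exponent of the accuracy.

\medskip\noindent\textbf{Summary of Our Contributions.}
\begin{itemize}
\item We prove that the worst-case size of a spectral sparsifier of a Laplacian tensor is $\Theta(n/\varepsilon^m)$, with no logarithmic factor and no dependence on the weights (Theorem~\ref{thm:main}). The lower bound holds even against approximation by arbitrary tensors. The upper bound extends to diagonally dominant tensors (Corollary~\ref{cor:dd}).
\item We bound the Rademacher width of the Carath\'eodory cone at all scales of the weights simultaneously (Lemma~\ref{lem:width}). This takes the place of the matrix arguments used for graphs.
\item We give a condition for exact partitioning on an arbitrary hypergraph, and show that the relaxation becomes exact on every hypergraph after nearly linearly many hyperedges are removed (Theorem~\ref{thm:exact}). The exponent of the bias in the condition is optimal (Proposition~\ref{prop:fail}).
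\end{itemize}

\section{Problem Setting and Notation}

We fix an integer $m\ge3$. The letters $c,C,C_1,\dots$ denote positive constants that depend only on $m$. A hypergraph $H=([n],E)$ has a set $E$ of $m$-subsets of $[n]$ as hyperedges, and $N=|E|$. The vertices of $e\in E$ are $e_1<\dots<e_m$, and $\deg_i$ is the degree of vertex $i$. We write $x^J=\prod_{i\in J}x_i$ for $J\subseteq[n]$, and $\circ$ for the entrywise product.

\begin{definition}[Laplacian Form and Sparsifier]
For $x\in\R^n$ and $w\in\R^E$, let
\[
\ell_e(x)=\frac1m\sum_{i\in e}|x_i|^m-x^e,\qquad L_w(x)=\sum_{e\in E}w_e\ell_e(x),\qquad L=L_{\one}.
\]
An \emph{$\varepsilon$-sparsifier} of $w\in\R_{\ge0}^E$ is a vector $\tilde w\in\R^E_{\ge0}$ such that
\[
(1-\varepsilon)L_w(x)\le L_{\tilde w}(x)\le(1+\varepsilon)L_w(x)\qquad\text{for all }x\in\R^n.
\]
Its size is its number of nonzero entries.
\end{definition}

Each $\ell_e$ is nonnegative by the AM--GM inequality. Inequalities between forms are always pointwise. For even $m$ the absolute values can be dropped, and this is the order of the positive semidefinite tensor cone. The dual of that cone is the Carath\'eodory cone $\Vm$, the set of finite sums of tensors $x^{\otimes m}$. It is closed and convex \cite{KH}.

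\begin{definition}[Parity Model]
Let $m$ be even, $y^*\in\{\pm1\}^n$ and $\eta\in(0,1]$. In the parity model on $H$ with bias $\eta$, we observe independent variables $W_e\in[-1,1]$, $e\in E$, with $\E W_e=\eta\,(y^*)^e$.
\end{definition}

The expectation is that of the homogeneous polynomial model of \cite{KH} with $p=(\eta,0,\dots,0)$, restricted to $E$. The signal parameter $2^{1-m}F(m,p)-p_0$ of \cite[Theorem~1]{KH} vanishes for this $p$, so that theorem does not cover the model even on a complete hypergraph.

Two parameters of $H$ enter the statistical conditions. A set $B\subseteq E$ is \emph{spanning} if the indicator vectors of $B$ and of $E$ have the same span over $\mathbb F_2$. The \emph{spectral gap} of $H$ is the largest $\gamma$ such that
\[
\sum_{e\in E}\ \sum_{\{i,j\}\subseteq e}(u_i-u_j)^2\ge\gamma\sum_i\deg_i\,(u_i-\bar u)^2\qquad\text{for all }u\in\R^n,
\]
where $\bar u$ is the degree-weighted mean. It is $m-1$ times the normalized spectral gap of the clique expansion, and $\gamma\le m$.

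For a bounded set $\mathcal T\subseteq\R^E$, let $\Rad(\mathcal T)=\E\sup_{t\in\mathcal T}\langle g,t\rangle$ with $g$ uniform on $\{\pm1\}^E$. This width is invariant under translation and negation, and subadditive under sums. We use the \emph{contraction principle} \cite[Lemma~26.9]{SSBD}: applying a $K$-Lipschitz function $\psi_e$ to each coordinate $e$ multiplies the width by at most $K$.

\section{Tensor Cones and Related Lemmas}\label{sec:cones}

This section collects the properties of the cone that we need. The proofs are in Appendix~\ref{app:lemmas}. We start with a quantitative AM--GM inequality.

\begin{lemma}[Oscillation]\label{lem:osc}
We have $\big(\max_{i\in e}|x_i|^{m/2}-\min_{i\in e}|x_i|^{m/2}\big)^2\le m\,\ell_e(x)$. If $x^e\le0$, then also $\min_{i\in e}|x_i|^m\le\ell_e(x)$.
\end{lemma}

Let $\Cone\subseteq\R_{\ge0}^E$ be the convex cone generated by the vectors $(\ell_e(x))_{e\in E}$, $x\in\R^n$, and let $\overline\Cone$ be its closure. Call a random vector $X\in\R^n$ \emph{normalized} if $\E|X_i|^m=1$ for all $i$. For even $m$, the cone $\Cone$ is a linear image of $\Vm$, and the moment tensors $\E X^{\otimes m}$ of normalized vectors are exactly the elements of $\Vm$ with unit diagonal. The next lemma maps the whole cone $\Cone$ into this bounded slice. Its analogue for $m=2$ is Schoenberg's theorem on Gaussian kernels \cite{Sch}.

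\begin{lemma}[Exponentiation]\label{lem:exp}
For every $a\in\Cone$ there is a normalized $X$ with $\E X^e=\exp(-a_e)$ for all $e\in E$.
\end{lemma}

Next we round a normalized vector to discrete labels, using correlated sampling \cite{KT,Hol}. Let $\Delta=\{\kappa\in[1,\infty)^m:\min_k\kappa_k=1\}$, with $(m-1)$-dimensional Lebesgue measure $d\kappa$ on each of its $m$ faces.

\begin{lemma}[Rounding]\label{lem:round}
Let $X$ be normalized, and put $U_e=\E\max_{i\in e}|X_i|^m\in[1,m]$. There are random signs $z_i$, $m$-th roots of unity $\zeta_i$, and positive numbers $\rho_i,T_i$, for $i\in[n]$, with the following properties.
\begin{enumerate}[label=\textnormal{(R\arabic*)}]
\item\label{R1} The law of $(\zeta_i,\rho_i,T_i)$ depends on neither $X$ nor $i$, and $\Prob\{\rho_i>R\}=R^{-m}$ for $R\ge1$.
\item\label{R2} For every $e$, we have $\Prob\{T_i>1\text{ for all }i\in e\}=\exp(-U_e)$ and
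\[
\frac{\E X^e}{U_e}=\frac1m\int_\Delta\E\Big[z^e\operatorname{Re}(\zeta^e)\prod_{k=1}^m\one\{\rho_{e_k}>\kappa_k\}\Big]\,d\kappa .
\]
\item\label{R3} Fix $\kappa\in\Delta$ and give vertex $i$ the \emph{label}
\[
\lambda_i=\big(\zeta_i,\ \one\{T_i>1\},\ \one\{\rho_i>\kappa_1\},\dots,\one\{\rho_i>\kappa_m\}\big).
\]
Call $e$ \emph{active} if $z^e=-1$ or the labels on $e$ are not all equal. Then $\Prob\{e\text{ is active}\}\le C\sqrt{1-\E X^e}$.
\end{enumerate}
\end{lemma}

These two lemmas lead to the central estimate of the paper.

\begin{lemma}[Width of the Cone]\label{lem:width}
For every $w\in\R_{>0}^E$ there is a set $F\subseteq E$ with $|F|\le2n$ such that
\[
\mathcal T=\Big\{\big(\min\{w_ea_e,1\}\big)_{e\in E}\ :\ a\in\overline\Cone,\ \sum_{f\in F}w_fa_f\le2n\Big\}
\quad\text{satisfies}\quad
\Rad(\mathcal T)\le C\,n^{1/m}N^{1-1/m}.
\]
\end{lemma}

The bound does not depend on how many scales the weights occupy. Hyperedges of weight about $2^j$ are read from a rounding of $\exp(-2^ja)$. By \ref{R3}, much heavier hyperedges of $F$ are rarely active in that rounding. Hence the relevant outcomes at all scales can be recorded together in $O(n)$ bits on average.

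\section{Convex Relaxation and Analysis}

The analysis has two parts. We first obtain sparsifiers from a conic program and its Karush--Kuhn--Tucker (KKT) conditions. We then study the partitioning program under random noise.

\subsection{A Conic Program for Sparsification}

Let $w\in\R_{>0}^E$. We look for $s\in[-1,1]^E$ with many entries equal to $-1$, such that replacing $w$ by $w\circ(\one+s)$ barely changes the form. This partial coloring scheme was used for graphs by Reis and Rothvoss \cite{RR}. As in Eldan and Singh \cite{ES}, we find $s$ by optimizing a random linear function. For $g\in\{\pm1\}^E$, consider
\begin{equation}\label{opt:color}
\operatorname*{maximize}_{s\in[-1,1]^E}\ \langle g,s\rangle
\qquad\text{subject to}\qquad
-\varepsilon L_w\le L_{w\circ s}\le\varepsilon L_w .
\end{equation}
Let $\mathcal D=\{w\circ a:a\in\overline\Cone\}$. The constraints say that $\varepsilon\one\pm s$ lie in the dual cone $\mathcal D^*$. That cone contains $\R_{\ge0}^E$, so $s=0$ is strictly feasible. Every optimal $s$ therefore has multipliers $p,q,b\in\R^E$ with
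\begin{align}
g&=p-q+b,\tag{Stationarity}\\
p,q&\in\mathcal D,\tag{Dual Feasibility}\\
\langle p,\varepsilon\one-s\rangle=\langle q,\varepsilon\one+s\rangle&=0,\qquad b_es_e=|b_e|.\tag{Complementary Slackness}
\end{align}
These conditions give $N\ge\langle g,s\rangle=\varepsilon\langle p+q,\one\rangle+\|b\|_1$. Hence
\begin{equation}\label{eq:kkt}
\sum_e(p_e+q_e)\le N/\varepsilon,\qquad\text{and}\qquad p_e-q_e=g_e\ \text{ whenever }|s_e|<1 .
\end{equation}

\begin{lemma}[Saturation Condition]\label{lem:sat}
There is $C_1$ such that, for $\varepsilon=C_1(n/N)^{1/m}$, problem \eqref{opt:color} has a feasible point with at least $N/10$ entries in $\{\pm1\}$.
\end{lemma}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $m\ge3$ and $\varepsilon\in(0,1)$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Every $m$-uniform hypergraph on $n$ vertices with nonnegative weights has an $\varepsilon$-sparsifier of size at most $Cn/\varepsilon^m$.
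\item If $\varepsilon\le1/8$ and $n\ge\varepsilon^{-m}$, there is an unweighted $m$-uniform hypergraph on $n$ vertices all of whose $\varepsilon$-sparsifiers have size at least $cn/\varepsilon^m$. More generally, if $P$ is any homogeneous polynomial of degree $m$ and some function $\sum_ic_i|x_i|^m+P(x)$ lies between $(1-\varepsilon)L$ and $(1+\varepsilon)L$, then $P$ has at least $cn/\varepsilon^m$ monomials.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
If the optimum of \eqref{opt:color} never saturated many coordinates, then by \eqref{eq:kkt} two elements of the cone would reproduce most entries of a random sign vector. Lemma~\ref{lem:width} rules this out, which gives Lemma~\ref{lem:sat}. Each use of that lemma removes a constant fraction of the hyperedges, and the errors form a geometric series. The full proof of (i) is in Appendix~\ref{app:main}. Part (ii) uses the model of Section~\ref{sec:example} and is proved in Appendix~\ref{app:example}.
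\end{proof}

A symmetric tensor $A$ is \emph{diagonally dominant} if each $A_{i,\dots,i}$ is at least the sum of the absolute values of the other entries $A_{i,i_2,\dots,i_m}$. This class allows arbitrary signs and repeated indices, and it includes signless Laplacian tensors.

\begin{corollary}\label{cor:dd}
Let $m\ge4$ be even and $\varepsilon\in(0,1)$. For every diagonally dominant symmetric tensor $A$ of order $m$ and dimension $n$, there is another such tensor $\tilde A$ with at most $Cn/\varepsilon^m$ nonzero entries, such that $\tilde A-(1-\varepsilon)A$ and $(1+\varepsilon)A-\tilde A$ are positive semidefinite.
\end{corollary}

\subsection{Statistical Conditions of Exact Partitioning}

Let $m$ be even and let $W$ come from the parity model. Writing $Y_e=Y_{e_1,\dots,e_m}$, we study
\begin{equation}\label{opt:primal}
\operatorname*{maximize}_{Y\in\Vm}\ \sum_{e\in E}W_eY_e
\qquad\text{subject to}\qquad Y_{i,\dots,i}=1\ \text{ for all }i .
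\end{equation}
This is the program of \cite{KH} with only its diagonal constraints retained. We call it \emph{exact} if every optimal $Y$ has $Y_e=(y^*)^e$ for all $e\in E$. Exactness persists under any further constraints that $y^{*\otimes m}$ satisfies. Put $W^*_e=W_e(y^*)^e$. The proofs for this subsection are in Appendix~\ref{app:exact}.

\begin{lemma}[Optimality and Uniqueness]\label{lem:opt}
The tensor $y^{*\otimes m}$ is optimal for \eqref{opt:primal} if and only if $L_{W^*}\ge0$. If $L_{W^*}\ge\frac\eta2L$, the program is exact. If, in addition, $H$ is connected and $\pm y^*$ are the only sign vectors with the parities $(y^*)^e$, then $y^{*\otimes m}$ is the unique optimum.
\end{lemma}

\begin{theorem}\label{thm:exact}
Consider the parity model with bias $\eta$ on any hypergraph $H$ of even order $m\ge4$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Suppose that $H$ has spectral gap $\gamma>0$ and $d$ disjoint spanning sets, and that
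\[
\eta\ge\frac C\gamma\Big(\frac{\log n}d\Big)^{1/m}.
\]
Then \eqref{opt:primal} is exact with probability at least $1-1/n$.
\item With no assumption on $H$, one can compute from $H$ and $\eta$, in polynomial time, a set $E_0$ of at most $Cn\eta^{-m}\log^{2m+1}n$ hyperedges such that \eqref{opt:primal} on $E\setminus E_0$ is exact with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
We expand $\ell_e(x)$ around a multiple of the sign vector of $x$. The spectral gap controls the magnitudes of $x$, and the spanning sets limit the number of parity patterns. A union bound over level sets, in the manner of \cite{BL}, then compares the noise with $L$. For (ii) we decompose $H$ into pieces to which (i) applies. This step combines expander decomposition, used for the same purpose in \cite{GHKM}, with the removal of subcodes of small support, as in \cite{KPS}.
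\end{proof}

\section{Discussions}

The approximation in Theorem~\ref{thm:main} holds pointwise, so it preserves every extremal value of the form. For even $m$, Corollary~\ref{cor:dd} preserves the smallest and largest tensor eigenvalues within $1\pm\varepsilon$, whether they are defined on the Euclidean sphere or on the $\ell_m$ sphere. It also gives a linear-size version of \eqref{opt:primal} for arbitrary real $W$. Its proof, applied to the terms $|W_e|\big(\frac1m\sum_{i\in e}x_i^m-\sgn(W_e)x^e\big)$, shows that $O(n/\varepsilon^m)$ reweighted observations preserve the disagreement $\sum_e(|W_e|-W_eY_e)$ within $1\pm\varepsilon$ for all feasible $Y$ at once.

Theorem~\ref{thm:main} is an existence theorem, and we do not claim that \eqref{opt:color} or \eqref{opt:primal} can be solved efficiently. For unweighted hypergraphs, Appendix~\ref{app:exact} does give a randomized polynomial-time sparsifier of size $n\varepsilon^{-m}\operatorname{polylog}n$. One keeps the exceptional set of Lemma~\ref{lem:dec}, samples the other hyperedges with probability $1/2$ at double weight, and repeats on the sample. There are $O(\log n)$ rounds, and Lemma~\ref{lem:conc} makes each accurate to $c\varepsilon/\log n$ when $d=\varepsilon^{-m}\operatorname{polylog}n$. We leave open whether linear size can be reached in polynomial time. We have not optimized the dependence on $m$ or the logarithms in Theorem~\ref{thm:exact}.

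The program in \cite{KH} also sets to $1$ every entry of $Y$ whose indices pair up. For $m\ge4$ this forces $(x_i^2-x_j^2)^2\|x\|^{m-4}$ to vanish on every term $x^{\otimes m}$ of $Y$. All feasible points are then convex combinations of powers of sign vectors, so that program has the same value as the combinatorial problem. Proposition~\ref{prop:fail} below concerns the diagonal program \eqref{opt:primal} only.

\section{A High-order Example Model}\label{sec:example}

One family shows that the exponent $m$ is needed in both theorems.

\begin{example}[Sunflower Hypergraph]
The hypergraph $H_k$ has $k$ disjoint kernels $K_1,\dots,K_k$ of $m-1$ vertices each, and $k$ further vertices $v_1,\dots,v_k$. Its $k^2$ hyperedges are the sets $K_\alpha\cup\{v_\beta\}$.
\end{example}

Take $x$ equal to $1$ on one kernel, $0$ on the others, and $\pm k^{-1/m}$ on the vertices $v_\beta$. Then $L(x)$ has order $k$, and the choice of signs moves it by $k^{1-1/m}$. Accuracy below $k^{-1/m}$ therefore reveals most of the individual hyperedges. This is the source of Theorem~\ref{thm:main}(ii), and also of the following statement.

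\begin{proposition}\label{prop:fail}
The hypergraph $H_k$ has spectral gap at least $2/(9m)$ and has $\lfloor k/2\rfloor$ disjoint spanning sets. If $m\ge4$ is even, $W_e\in\{\pm1\}$ and $\eta\le\frac12k^{-1/m}$, then with probability tending to $1$ as $k\to\infty$, the tensor $y^{*\otimes m}$ is not optimal for \eqref{opt:primal}.
\end{proposition}

\appendix

\section{Proofs of Tensor Lemmas}\label{app:lemmas}

The exponent $1/m$ comes from the following integral. For $0<\theta\le1$ and $m\ge3$,
\begin{equation}\label{eq:int}
\int_1^\infty R^{m-2}\min\{R^{-m},\sqrt\theta R^{-m/2}\}\,dR
=\int_0^1\min\{1,\sqrt\theta\,\sigma^{-m/2}\}\,d\sigma\le C\theta^{1/m}.
\end{equation}
To see this, substitute $\sigma=1/R$ and split the range at $\sigma=\theta^{1/m}$.

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
Among the numbers $|x_i|^m$, $i\in e$, replace the largest and the smallest by two copies of their geometric mean. The product is unchanged, and the sum drops by the square in the statement. By AM--GM the new sum is still at least $m|x^e|$. This proves the first claim. The second is immediate from the definition of $\ell_e$.
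\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Write $a_e=\int\ell_e\,d\mu$ for a finitely supported measure $\mu\ge0$ on $\R^n$. Let $\Pi$ be a Poisson process of intensity $\mu$, with points counted with multiplicity. For every real function $\varphi$ we have $\E\prod_{x\in\Pi}\varphi(x)=\exp\int(\varphi-1)\,d\mu$. Set
\[
X_i=\exp\Big(-\frac1m\int(|x_i|^m-1)\,d\mu\Big)\prod_{x\in\Pi}x_i .
\]
Taking $\varphi=|x_i|^m$ gives $\E|X_i|^m=1$. Taking $\varphi=x^e$ gives $\E X^e=\exp(-\int\ell_e\,d\mu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\nu$ be the product of the law of $X$ and the measure $m\tau^{m-1}d\tau$ on $(0,\infty)$. Let $A_i=\{(x,\tau):\tau<|x_i|\}$. Then $\nu(A_i)=1$ and $\nu(\bigcup_{i\in e}A_i)=U_e$. Let points of $\bigcup_iA_i$ arrive over time as a Poisson process of intensity $\nu$ per unit time, each marked with an independent uniform $m$-th root of unity. Vertex $i$ selects the first point $(x,\tau)$ to arrive in $A_i$. Let $T_i$ be its arrival time and $\zeta_i$ its mark, and put $z_i=\sgn x_i$ and $\rho_i=|x_i|/\tau$.

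The variables $\zeta_i,\rho_i,T_i$ are independent, $T_i$ is standard exponential, and $\Prob\{\rho_i>R\}=\nu\{\tau<|x_i|/R\}=R^{-m}$. This proves \ref{R1}.

The first identity in \ref{R2} is the probability that no point arrives in $\bigcup_{i\in e}A_i$ by time $1$. For the second, condition on the unmarked points. If all vertices of $e$ select the same point, then $\zeta^e=1$. Otherwise each selected mark occurs in $\zeta^e$ with an exponent between $1$ and $m-1$, so $\zeta^e$ has conditional mean $0$. The vertices select the same point exactly when the first point in $\bigcup_{i\in e}A_i$ lies in $\bigcap_{i\in e}A_i$, and that first point has law $\nu/U_e$ on the union. Since every $\kappa_k\ge1$, the integrand in \ref{R2} equals
\[
\frac1{U_e}\int\sgn(x^e)\prod_{k=1}^m\one\{\kappa_k\tau<|x_{e_k}|\}\,d\nu .
\]
The map $(\tau,\kappa)\mapsto\tau\kappa$ sends $\tau^{m-1}d\tau\,d\kappa$ to Lebesgue measure on $(0,\infty)^m$. Integrating over $\kappa$ therefore gives $m\,\E X^e/U_e$, as required.

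For \ref{R3}, let $D=\E[\max_{i\in e}|X_i|^m-\min_{i\in e}|X_i|^m]$. By Cauchy--Schwarz and Lemma~\ref{lem:osc},
\[
D\le\sqrt{m\,\E\ell_e(X)}\cdot2\sqrt{U_e}\le2m\sqrt{\E\ell_e(X)}.
\]
The vertices of $e$ fail to select the same point with probability $D/U_e\le D$. They select the same point but disagree on $\one\{\rho_i>\kappa_k\}$ with probability at most $\kappa_k^{-m}D\le D$. They select the same point and have $z^e=-1$ with probability at most $\E[\min_{i\in e}|X_i|^m\one\{X^e<0\}]\le\E\ell_e(X)$. These events cover the event that $e$ is active. Finally, $\E\ell_e(X)=1-\E X^e\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
We may assume $N\ge n$, since $\Rad(\mathcal T)\le N$.

\emph{Step 1: the set $F$.} Scan the hyperedges in order of decreasing weight. Put a hyperedge in $F$ if it lies outside the $\mathbb F_2$-span of the earlier hyperedges, or if its vertices do not all lie in one connected component of the earlier hyperedges. Each case occurs at most $n$ times, so $|F|\le2n$. Define the \emph{scale} $j(e)=\lfloor\log_2w_e\rfloor$, and let $E_j=\{e:j(e)\ge j\}$ and $F_j=F\cap E_j$. By construction, $F_j$ and $E_j$ have the same span and the same components.

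Let $\mathcal A=\{a\in\Cone:\sum_{f\in F}w_fa_f\le2n\}$. Its closure is the set of vectors $a$ in the definition of $\mathcal T$, so it suffices to consider $a\in\mathcal A$. Given a bounded quantity $Q_e(a)$, write $\Rad[Q]$ for the width of $\{(Q_e(a))_{e\in E}:a\in\mathcal A\}$. Put
\[
Y_e(a)=\exp(-2^{j(e)}a_e).
\]
Then $\min\{w_ea_e,1\}=\min\{\omega_e\log(1/Y_e),1\}$ with $\omega_e=2^{-j(e)}w_e\in[1,2)$. This is a $6$-Lipschitz function of $Y_e$, so $\Rad(\mathcal T)\le6\Rad[Y]$.

For every $a\in\mathcal A$ and every scale $j$ that occurs, fix a normalized vector given by Lemma~\ref{lem:exp} for $2^ja$, and round it by Lemma~\ref{lem:round}. We use independent roundings for different scales. Let $U_e(a)$ be the number $U_e$ at scale $j(e)$.

\emph{Step 2: a coding bound.} Fix $\kappa\in\Delta$. The labels take values in an alphabet $\Sigma$ of size $m2^{m+1}$, and by \ref{R1} each label has the same fixed law. Let $\Phi:\Sigma^m\times\{\pm1\}\to[-1,1]$. Suppose that, for some $k$, the function $\Phi$ vanishes unless its $k$-th argument lies in a set of probability $v$ under that law. Using the rounding at scale $j(e)$, define
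\[
Q_e(a)=\E\,\Phi(\lambda_{e_1},\dots,\lambda_{e_m},z^e).
\]
We claim that
\begin{equation}\label{eq:code}
\Rad[Q]\le C\min\{Nv,\sqrt{nNv}\}.
\end{equation}
The first bound holds because $|Q_e|\le v$. For the second, again at scale $j(e)$, set
\[
V_e=\Phi(\lambda_{e_1},\dots,\lambda_{e_m},z^e)-\Phi(\lambda_{e_1},\dots,\lambda_{e_1},1).
\]
The mean of the subtracted term does not depend on $a$. Hence $\Rad[Q]=\Rad[\E V]$. Also $\E\|V\|_2^2\le4Nv$.

Whenever $f\in F_j$ is active at scale $j$, record a \emph{token}. It consists of $f$, the \emph{depth} $h=j(f)-j\ge0$, the labels of the vertices of $f$ at scale $j$, and the sign $z^f$ at scale $j$. Let $\mathcal S$ be the set of all recorded tokens.

The set $\mathcal S$ determines $V$ by a rule that does not involve $a$. To see this, let $j=j(e)$ and let $G$ be the component of $E_j$ that contains $e$. The tokens give $z^f$ at scale $j$ for all $f\in F_j$, since inactive hyperedges have $z^f=1$. The hyperedge $e$ is an $\mathbb F_2$-sum of members of $F_j$ inside $G$, so the tokens give $z^e$. Now there are two cases.
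\begin{itemize}
\item If no member of $F_j$ in $G$ is active, then $z^e=1$ and all labels in $G$ agree. Thus $V_e=0$.
\item Otherwise a token reveals a label in $G$. The members of $F_j$ connect $G$, and on each of them the labels are either listed in a token or constant. All labels in $G$ are therefore known, and so is $V_e$.
\end{itemize}
We may thus write $V=V(\mathcal S)$.

Let $h(\mathcal S)$ be the sum of the depths of the tokens. By \ref{R3}, a hyperedge $f$ is active at depth $h$ with probability at most $C(2^{j(f)-h}a_f)^{1/2}\le C(2^{-h}w_fa_f)^{1/2}$. For $a\in\mathcal A$, Cauchy--Schwarz gives
\begin{equation}\label{eq:depth}
\E\,h(\mathcal S)\le C\sum_{f\in F}\sqrt{w_fa_f}\ \sum_{h\ge0}h2^{-h/2}\le Cn .
\end{equation}
For each pair $(f,h)$ there are $2|\Sigma|^m$ possible tokens. Summing over all token sets that can occur for some $a$, we obtain
\[
\sum_{\mathcal S}\exp(-h(\mathcal S))\le\prod_{h\ge0}\big(1+\exp(-h)\big)^{2|\Sigma|^m|F|}\le\exp(Cn).
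\]
For $\beta>0$ and $g\in\{\pm1\}^E$, define
\[
Z(g)=\sum_{\mathcal S}\exp\Big(-h(\mathcal S)+\beta\langle g,V(\mathcal S)\rangle-\frac{\beta^2}2\|V(\mathcal S)\|_2^2\Big).
\]
Since $\cosh t\le\exp(t^2/2)$, we have $\E_g\log Z(g)\le\log\E_gZ(g)\le Cn$. Every $\mathcal S$ satisfies
\[
\beta\langle g,V(\mathcal S)\rangle\le\log Z(g)+h(\mathcal S)+\frac{\beta^2}2\|V(\mathcal S)\|_2^2 .
\]
Average this inequality over the rounding of a fixed $a$ and use \eqref{eq:depth}. Then take the supremum over $a$ and the expectation over $g$. The result is $\Rad[Q]\le Cn/\beta+2\beta Nv$. The choice $\beta=\sqrt{n/(Nv)}$ proves \eqref{eq:code}.

\emph{Step 3: integration.} For fixed $\kappa$, the integrand in \ref{R2} is a quantity of the kind treated in Step~2, with $v=R^{-m}$ and $R=\max_k\kappa_k$. The set $\{\kappa\in\Delta:\max_k\kappa_k\le R\}$ has measure $m(R-1)^{m-1}$. By subadditivity, \eqref{eq:code}, and \eqref{eq:int} with $\theta=n/N$,
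\[
\Rad[Y/U]\le C\int_1^\infty R^{m-2}\min\{NR^{-m},\sqrt{nN}R^{-m/2}\}\,dR\le CN(n/N)^{1/m}.
\]
Next apply Step~2 with $\Phi=\prod_{i\in e}\one\{T_i>1\}$ and $v=1$. This gives $\Rad[\exp(-U)]\le C\sqrt{nN}$. As $U\in[1,m]$, contraction yields $\Rad[U]\le C\sqrt{nN}\le CN(n/N)^{1/m}$. Finally,
\[
4Y=(Y/U+U)^2-(Y/U-U)^2,\qquad |Y/U\pm U|\le m+1 .
\]
One more contraction gives $\Rad[Y]\le C(\Rad[Y/U]+\Rad[U])$, which proves the lemma.
\end{proof}

\section{Proof of Main Theorem}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
Suppose that every feasible point has fewer than $N/10$ entries in $\{\pm1\}$. For each $g$, fix an optimal $s$ and multipliers $p,q$. Now take $g$ uniformly at random. By \eqref{eq:kkt}, the deterministic set
\[
E'=\{e:\E[p_e+q_e]\le10/\varepsilon\}
\]
has at least $0.9N$ elements. Apply Lemma~\ref{lem:width} to $([n],E')$ with the weights $w$, obtaining $F\subseteq E'$ and $\mathcal T\subseteq\R^{E'}$. Let $M=1000/\varepsilon$, let $\chi(t)=\max\{-1,\min\{t,1\}\}$, and put
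\[
\mathcal T'=\big\{\big(\chi(Mt_e-Mt'_e)\big)_{e\in E'}:t,t'\in\mathcal T\big\}.
\]
Contraction gives
\begin{equation}\label{eq:upper}
\Rad(\mathcal T')\le2M\Rad(\mathcal T)\le C\varepsilon^{-1}N(n/N)^{1/m}=CN/C_1 .
\end{equation}

We now bound the same width from below. By Markov's inequality, the event $\mathcal G=\{\sum_{f\in F}(p_f+q_f)\le2nM\}$ has probability at least $0.99$. On $\mathcal G$, the vectors $t_e=\min\{p_e/M,1\}$ and $t'_e=\min\{q_e/M,1\}$ belong to $\mathcal T$.

Call $e\in E'$ \emph{bad} if $|s_e|=1$ or $p_e+q_e>M$. The expected number of bad hyperedges is at most $0.1N+0.01N$. If $e$ is not bad, then $\chi(Mt_e-Mt_e')=g_e$ by \eqref{eq:kkt}. Since also $0\in\mathcal T'$, for every $g$ we have
\[
\sup_{u\in\mathcal T'}\sum_{e\in E'}g_eu_e\ge|E'|\,\one_{\mathcal G}-2\,\#\{\text{bad hyperedges}\}.
\]
Thus $\Rad(\mathcal T')\ge(0.99\cdot0.9-0.22)N>N/2$. This contradicts \eqref{eq:upper} when $C_1$ is large enough.
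\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $N_t$ be the number of hyperedges of positive weight before round $t$. While $N_t>C_2n/\varepsilon^m$, apply Lemma~\ref{lem:sat} to these hyperedges with accuracy $\varepsilon_t=C_1(n/N_t)^{1/m}$. After replacing $s$ by $-s$ if necessary, at least $N_t/20$ entries equal $-1$. Replace $w$ by $w\circ(\one+s)\ge0$. The form changes pointwise by a factor in $[1-\varepsilon_t,1+\varepsilon_t]$, and $N_{t+1}\le0.95N_t$.

The numbers $\varepsilon_t$ grow at least geometrically, and the last one is at most $C_1C_2^{-1/m}\varepsilon$. For $C_2$ large enough, $\sum_t\varepsilon_t\le\varepsilon/2$. Then $\prod_t(1-\varepsilon_t)\ge1-\varepsilon$ and $\prod_t(1+\varepsilon_t)\le1+\varepsilon$. The final weights form an $\varepsilon$-sparsifier of size at most $C_2n/\varepsilon^m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dd}]
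By symmetry and diagonal dominance, there are $c_i\ge0$ with
\[
\langle A,x^{\otimes m}\rangle=\sum_ic_ix_i^m+\sum_I|A_I|\Big(\frac1m\sum_{k=1}^mx_{i_k}^m+\sgn(A_I)\prod_{k=1}^mx_{i_k}\Big),
\]
where $I=(i_1,\dots,i_m)$ runs over the nonconstant tuples with $A_I\ne0$. Introduce $2mn$ vertices $(i,k,\pm)$, and assign to $(i,k,\pm)$ the value $\pm x_i$. The bracket for $I$ is then $\ell_e$ for
\[
e=\{(i_1,1,-\sgn A_I),(i_2,2,+),\dots,(i_m,m,+)\}.
\]
Sparsify this hypergraph by Theorem~\ref{thm:main}(i), and keep the terms $c_ix_i^m$. The symmetric tensor of each surviving bracket is diagonally dominant and has at most $m!$ nonzero off-diagonal entries. A nonnegative combination of diagonally dominant tensors is diagonally dominant.
\end{proof}

\section{Proof of the Exact Partitioning Theorem}\label{app:exact}

The substitution $x\mapsto y^*\circ x$ preserves the feasible set of \eqref{opt:primal}. We therefore assume $y^*=\one$, so that $W^*=W$.

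\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Write a feasible point as $Y=\E X^{\otimes m}$ with $X$ normalized. Then $1-Y_e=\E\ell_e(X)\ge0$, and the objective at $Y$ falls short of that at $\one^{\otimes m}$ by $\E L_W(X)$. Thus $L_W\ge0$ implies optimality. Conversely, suppose $L_W(x)<0$. Lemma~\ref{lem:exp} gives feasible points with $Y_e=\exp(-t\ell_e(x))$, and these have a larger objective for small $t>0$.

If $L_W\ge\frac\eta2L$, every optimum has $\E L(X)=0$, so $Y_e=1$ for all $e$. If $H$ is connected, Lemma~\ref{lem:osc} shows that $X$ is almost surely a multiple of a sign vector whose parities all equal $1$. The last claim follows.
\end{proof}

The next two lemmas hold for every $m\ge3$.

\begin{lemma}[Relative Concentration]\label{lem:conc}
Suppose $H$ has spectral gap $\gamma>0$ and $d\ge1$ disjoint spanning sets. Let $\xi_e\in[-2,2]$ be independent and centered. With probability at least $1-n^{-m-1}$,
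\[
|L_\xi(x)|\le\frac C\gamma\Big(\frac{\log n}d\Big)^{1/m}L(x)\qquad\text{for all }x\in\R^n .
\]
\end{lemma}

\begin{proof}
Let $\theta=(\log n)/d$. We may assume $\theta\le1$, because $|L_\xi|\le2L$ and $\gamma\le m$. We ignore isolated vertices. Every other vertex is covered by each spanning set, so it has degree at least $d$.

\emph{Step 1: a union bound.} A \emph{parity pattern} is a vector $\pi=(\one\{z^e=-1\})_{e\in E}$ with $z\in\{\pm1\}^n$. Let $|\pi|$ be its number of ones. A pattern is determined by its restriction to any spanning set, and we may take each spanning set to have at most $n$ elements. So a nonzero pattern has $|\pi|\ge d$. If $|\pi|\le sd$ for an integer $s$, then $\pi$ has at most $s$ ones on one of the spanning sets. There are therefore at most $d(n+1)^s$ such patterns.

Consider vectors $V\in\{0,\pm1\}^E$ of the two kinds
\[
V_e=\prod_{k\in J}v^{(k)}_{e_k}\quad(J\ne\emptyset),\qquad\qquad V_e=\pi_e\prod_{k\in J}v^{(k)}_{e_k},
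\]
where $J\subseteq[m]$ and $v^{(k)}\in\{0,\pm1\}^n$. The \emph{cost} $s$ of such a representation is $\sum_k\|v^{(k)}\|_0$, plus $|\pi|/d$ for the second kind. If $V\ne0$ then $s\ge1$, and at most $n^{Cs}$ representations have cost at most $s$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-m-1}$ all of them satisfy
\begin{equation}\label{eq:union}
|\langle\xi,V\rangle|\le C\min\Big\{\|V\|_0,\ \sqrt{\|V\|_0\,s\log n}\Big\}.
\end{equation}
The rest of the proof is deterministic on this event.

\emph{Step 2: an expansion.} Let $x\ne0$ and $u_i=|x_i|^{m/2}$, and scale $x$ so that $\bar u=1$. Write $x_i=z_i(1+\delta_i)$ with $z_i\in\{\pm1\}$ and $\delta_i\ge-1$. Let $\pi$ be the parity pattern of $z$, and put $\Lambda=m^3L(x)/\gamma\ge L(x)$. We have $|u_i-1|\ge\max\{|\delta_i|,|\delta_i|^{m/2}\}$. So Lemma~\ref{lem:osc} and the definition of $\gamma$ give $\sum_i\deg_i|\delta_i|^r\le\Lambda$ for $2\le r\le m$. With $\vol(t)=\sum_{i:|\delta_i|>t}\deg_i$, it follows that
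\begin{equation}\label{eq:vol}
\int_0^\infty t^{r-1}\vol(t)\,dt\le\Lambda\quad(2\le r\le m),\qquad\vol(t)\le\Lambda t^{-m}.
\end{equation}
If $\pi_e=1$ and $|\delta_i|\le1/2$ on $e$, then $\ell_e(x)\ge2^{-m}$. Hence $|\pi|\le2^mL(x)+\vol(1/2)\le C\Lambda$.

Write $\delta_e^J=\prod_{k\in J}\delta_{e_k}$ for $J\subseteq[m]$. From $x^e=(1-2\pi_e)\sum_J\delta_e^J$ we get
\begin{equation}\label{eq:expand}
\ell_e(x)=\frac1m\sum_{i\in e}\big((1+\delta_i)^m-1-m\delta_i\big)-\sum_{2\le|J|<m}\delta_e^J-(z\circ\delta)^e+2\pi_e\sum_{|J|<m}\delta_e^J .
\end{equation}
We multiply by $\xi_e$, sum over $e$, and show that each term contributes at most $C\theta^{1/m}\Lambda$ in absolute value.

\emph{Step 3: terms without $\pi$.} By \eqref{eq:union}, $|\sum_{e\ni i}\xi_e|\le C\sqrt{\deg_i\log n}\le C\sqrt\theta\deg_i$. So the first sum in \eqref{eq:expand} contributes at most $C\sqrt\theta\Lambda$.

For a product over $J$, write each factor as
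\[
\delta_i=\int_0^\infty\sgn(\delta_i)\one\{|\delta_i|>t_k\}\,dt_k,
\]
with an extra sign $z_i$ in the term $(z\circ\delta)^e$. For fixed thresholds $(t_k)_{k\in J}$ this gives a vector $V$ of the first kind. Let $\tau$ be the largest threshold and $\sigma\tau$ the smallest. Then $\|V\|_0\le\vol(\tau)$ and $s\log n\le m\theta\vol(\sigma\tau)$. If $r=|J|\ge2$, Lebesgue measure on the thresholds induces a density at most $C\tau^{r-1}$ on $(\sigma,\tau)$. The contribution is therefore at most a constant times
\begin{equation}\label{eq:first}
\int_0^1\!\!\int_0^\infty\tau^{r-1}\min\Big\{\vol(\tau),\sqrt{\theta\vol(\tau)\vol(\sigma\tau)}\Big\}\,d\tau\,d\sigma
\le\Lambda\int_0^1\min\{1,\sqrt\theta\,\sigma^{-r/2}\}\,d\sigma\le C\theta^{1/m}\Lambda .
\end{equation}
Here we used Cauchy--Schwarz, \eqref{eq:vol} and \eqref{eq:int}.

\emph{Step 4: terms with $\pi$.} For $J=\emptyset$, \eqref{eq:union} gives $|\langle\xi,\pi\rangle|\le C\sqrt\theta\Lambda$. For $1\le r=|J|\le m-1$, the thresholds give vectors of the second kind, with
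\[
\|V\|_0\le\min\{\vol(\tau),C\Lambda\},\qquad s\log n\le C\theta\big(\vol(\sigma\tau)+\Lambda\big).
\]
Put $\phi(\tau)=\min\{\Lambda,\vol(\tau),\sqrt{\theta\Lambda\vol(\tau)}\}$. If $r=1$, then $\sigma=1$ and \eqref{eq:union} gives $|\langle\xi,V\rangle|\le C\phi(\tau)$. If $r\ge2$, it gives $C\phi(\tau)$ plus a constant times the minimum in \eqref{eq:first}. It remains to note that, by \eqref{eq:vol} and \eqref{eq:int},
\[
\int_0^\infty\tau^{r-1}\phi(\tau)\,d\tau\le\Lambda\int_0^1\min\{1,\sqrt\theta\,\tau^{-m/2}\}\,d\tau+\Lambda\int_1^\infty\tau^{m-2}\min\{\tau^{-m},\sqrt\theta\,\tau^{-m/2}\}\,d\tau\le C\theta^{1/m}\Lambda .\qedhere
\]
\end{proof}

\begin{lemma}[Decomposition]\label{lem:dec}
Given $H$ and an integer $d\ge1$, one can partition $E$ in polynomial time into a set $E_0$ with $|E_0|\le4dn$ and further pieces, each of which has spectral gap at least $c/\log^2n$ and $d$ disjoint spanning sets of its own.
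\end{lemma}

\begin{proof}
Suppose $N>4dn$, and let $\gamma_0=c/\log^2n$. Start with the single piece $E$, and apply the following operations while possible. The pieces stay vertex-disjoint.

If a piece has gap below $\gamma_0$, apply Cheeger's inequality to its clique expansion. This gives a nonempty vertex set $S$ with at most half of the total degree of the piece, crossed by at most $C\sqrt{\gamma_0}\sum_{i\in S}\deg_i$ hyperedges. Discard these and split the piece. Charge the loss to the vertex--hyperedge incidences in $S$. An incidence is charged at most $\log_2(mN)$ times, since each charge at least halves the total degree of its piece. For small $c$, these steps discard at most $N/4$ hyperedges in total.

If a piece lacks $d$ disjoint spanning sets, Edmonds' base packing theorem \cite{Edm} gives a set of fewer than $dr$ hyperedges whose removal lowers the $\mathbb F_2$-rank by some $r\ge1$. Discard this set. The sum of the ranks of the pieces starts at most $n$ and never increases, so these steps discard at most $dn<N/4$ hyperedges in total.

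Both sets can be found in polynomial time, by a spectral sweep and by matroid union. At the end, at least half of the hyperedges lie in pieces of the required kind. Repeat on the discarded hyperedges until at most $4dn$ remain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $W=\eta\one+\xi$. Under the hypothesis of (i), Lemma~\ref{lem:conc} gives $|L_\xi|\le\frac\eta2L$. Hence $L_W\ge\frac\eta2L$, and Lemma~\ref{lem:opt} applies.

For (ii), use Lemma~\ref{lem:dec} with $d=\lceil C\eta^{-m}\log^{2m+1}n\rceil$. There are at most $n^m$ pieces. By Lemma~\ref{lem:conc}, with probability at least $1-1/n$ the inequality $L_W\ge\frac\eta2L$ holds on every piece. Adding these inequalities proves it on $E\setminus E_0$, and Lemma~\ref{lem:opt} applies again.
\end{proof}

\section{Proofs for the Example Model}\label{app:example}

We index the hyperedge $K_\alpha\cup\{v_\beta\}$ by $\alpha\beta$, and put $t=k^{-1/m}$.

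\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $k=\lfloor(8\varepsilon)^{-m}\rfloor\ge1$, so that $mk\le n$. Take $\lfloor n/(mk)\rfloor$ disjoint copies of $H_k$, and leave the remaining vertices isolated. Suppose $\tilde L=\sum_ic_i|x_i|^m+P$ satisfies $|\tilde L-L|\le\varepsilon L$. Fix one copy and one kernel $K_\alpha$. Let $-\tilde w_\beta$ be the coefficient in $P$ of the monomial of the hyperedge $\alpha\beta$.

Let $x$ have entries $\pm1$ on $K_\alpha$, entries $\pm t$ on $v_1,\dots,v_k$, and zeros elsewhere. Then
\[
L(x)\le\frac{m-1}mk+\frac{k^2t^m}m+kt\le2k .
\]
Multiply $\tilde L(x)-L(x)$ by $x^{K_\alpha}$ and average over the signs on $K_\alpha$. The only terms that survive are monomials of odd degree in each of the $m-1$ kernel variables. As they have degree $m$, they are the monomials $x^{K_\alpha}x_{v_\beta}$. Hence $|\sum_\beta(\tilde w_\beta-1)x_{v_\beta}|\le2\varepsilon k$. Choosing the signs of the $x_{v_\beta}$ gives
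\[
\sum_\beta|\tilde w_\beta-1|\le2\varepsilon k^{1+1/m}\le k/4 .
\]
So at least $3k/4$ of the $\tilde w_\beta$ are nonzero. Summing over kernels and copies, $P$ has at least $\frac34k^2\lfloor n/(mk)\rfloor\ge cn/\varepsilon^m$ monomials.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Choose independent uniform hyperedges $\alpha\beta$ and $\alpha'\beta'$, and uniform vertices $i$ and $i'$ in them. The hyperedge $\alpha\beta'$ is also uniform, and it meets both. Hence $\E(u_i-u_{i'})^2$ is at most $9$ times the average over $e$ of $\max_{j,j'\in e}(u_j-u_{j'})^2$. Since $\E(u_i-u_{i'})^2=\frac2{mN}\sum_j\deg_j(u_j-\bar u)^2$, we get $\gamma\ge2/(9m)$.

The $\mathbb F_2$-dependencies among the hyperedges are those among the edges of the complete bipartite graph $K_{k,k}$. That graph is $k$-edge-connected, so it has $\lfloor k/2\rfloor$ disjoint spanning trees by the theorem of Tutte and Nash-Williams.

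Finally, take $y^*=\one$. Let $x$ equal $1$ on $K_1$ and $0$ on the other kernels, and let $x_{v_\beta}=tW_{1\beta}$. Then
\[
L_W(x)=\frac{m-1}m\sum_\beta W_{1\beta}+\frac1{mk}\sum_{\alpha,\beta}W_{\alpha\beta}-k^{1-1/m}.
\]
The first two terms together have mean $\eta k\le\frac12k^{1-1/m}$ and variance $O(k)$. Since $1-1/m>1/2$, Chebyshev's inequality gives $L_W(x)<0$ with probability tending to $1$. By Lemma~\ref{lem:opt}, the planted tensor is then not optimal.
\end{proof}

\end{document}
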